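# Minimax Optimal Reinforcement Learning with Linear Function Approximation: The Exact Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic inhomogeneous linear Markov decision processes (MDPs) with feature dimension $d$, horizon $H$, $K$ episodes and $T=KH$ steps. Their minimax regret is known to be $Hd\sqrt T$ up to logarithmic factors. We determine it up to a constant factor at a fixed confidence level, provided that $K$ exceeds a polynomial in $d,H$ and $d\gtrsim\log(H\log K)$. With adversarial initial states it is
$$\Theta\Big(Hd\sqrt{T\big(\min\{d,\log K\}+H^{-1}\log K\big)}\Big),$$
and with i.i.d. initial states it is $\Theta(Hd\sqrt T)$. Both rates are cases of one formula indexed by the rank of the initial distributions. They are attained in polynomial time by a new algorithm, LSVI-Fade, with an additive term $\widetilde O(H^4d^4)$. The analysis rests on a self-normalized bound without a log-determinant term and on a rank argument that sharpens the elliptical potential lemma.

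## 1 Introduction

Linear MDPs (Jin et al., 2020) are a basic model of reinforcement learning (RL) with large state spaces. Every algorithm for them suffers regret $\Omega(Hd\sqrt T)$ (Zhou et al., 2021). He et al. (2023), Agarwal et al. (2023) and the corrected LSVI-UCB$^+$ of Hu et al. (2022) match this bound up to logarithmic factors. For example, the proof of Hu et al. gives the leading term $Hd\sqrt{T\log^3T}$ and the additive term $\widetilde O(H^6d^9)$.

The logarithms were recently removed for tabular MDPs (Zamir et al., 2026) and for linear bandits with a fixed action set (Wang, 2026). For linear MDPs we show that the answer depends on how initial states are generated. Suppose that their distributions span a space of dimension at most $m$. Then $m=1$ is the i.i.d. case, and $m=\infty$ is the adversarial protocol of Hu et al. The minimax regret has order $Hd\sqrt{\Gamma T}$, where
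$$\Gamma=\min\{m,d,\log K\}+\frac{\min\{m,\log K\}}{H}.\tag{1}$$

**Table 1.** Worst-case regret in linear MDPs. Our leading terms are shown for $d\ge\log(H\Gamma/\delta)$, where $\delta$ is the failure probability. Additive terms omit logarithms.

| Result | Initial states | Leading term | Additive term |
|---|---|---|---|
| LSVI-UCB$^+$ (Hu et al., 2022) | adversarial | $Hd\sqrt{T\log^3T}$ | $H^6d^9$ |
| LSVI-UCB++ (He et al., 2023) | adversarial | $Hd\sqrt T\operatorname{polylog}T$ | $H^8d^7$ |
| VA-LSVI-UCB++ (Zhao et al., 2026) | adversarial | $Hd\sqrt T\operatorname{polylog}T$ | $H^4d^5$ |
| LSVI-Fade (**this paper**) | adversarial | $Hd\sqrt{T(\min\{d,\log K\}+\frac{\log K}{H})}$ | $H^4d^4$ |
| LSVI-Fade (**this paper**) | i.i.d. | $Hd\sqrt T$ | $H^4d^4$ |
| Lower bound (Zhou et al., 2021) | fixed | $Hd\sqrt T$ | |
| Lower bound (**this paper**) | rank $m$ | $Hd\sqrt{\Gamma T}$ | |

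We make three contributions.

- We prove a Bernstein self-normalized bound for a regression that discounts old samples in proportion to newly acquired information. Its squared radius has $d$ in place of $d\log K$.
- We propose LSVI-Fade, whose regret has leading term $O(Hd\sqrt{\Gamma T})$. The key step replaces the factor $\log K$ of the elliptical potential lemma by $\Gamma$.
- We prove a matching lower bound. In particular, the bound $\Omega(Hd\sqrt T)$ is not tight for adversarial initial states.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|x\|_\Lambda^2=x^\top\Lambda x$ and $[y]_+=\max\{y,0\}$. The projection of $y$ onto $[0,H]$ is $[y]_{[0,H]}$. Throughout, $K\ge3$, $\delta\in(0,1/2]$, $\ell=\log K$ and $\iota=\log(K/\delta)$. The letter $C$ denotes absolute constants that may change from line to line.

## 2 Related Work

**Linear Bandits.** Optimism with ridge regression gives regret $O(d\sqrt T\log T)$ (Abbasi-Yadkori et al., 2011). For changing action sets, Li et al. (2019) prove the lower bound $\Omega(d\sqrt{T\log T})$. Li et al. (2021) match it up to iterated logarithms, and the randomized reduction of Foster et al. (2020) attains it. For a fixed action set, phased elimination achieves $O(d\sqrt T)$ (Wang, 2026). Discounted least squares was used for nonstationary bandits by Russac et al. (2019). Recent Bernstein self-normalized bounds include those of Ziemann (2025) and Akhavan et al. (2025).

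**RL with Linear Function Approximation.** Our algorithm reuses several known components.

- Variance-weighted regression comes from Zhou et al. (2021), and a width-dependent floor on the variance from Zhou and Gu (2022).
- The split of the regression target into $V^*$ and a correction follows Azar et al. (2017) and Hu et al. (2022).
- Monotone, rarely updated upper and lower value functions are due to He et al. (2023).
- Zhao et al. (2026) apply the split to both value functions through a double induction, as we do.

Our lower bound combines the stagewise revelation of the parameter in Li et al. (2019) with the chain of bandits in Zhou et al. (2021).

## 3 Preliminaries

An episodic MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, kernels $\mathbb P_h$ and rewards $r_h\in[0,1]$ for $h\in[H]$. The value functions of a Markov policy $\pi$ are $V_h^\pi$. The optimal ones are $V_h^*$ and $Q_h^*$, and all value functions vanish at stage $H+1$. We write $\mathbb P_hf(s,a)$ and $\mathbb V_hf(s,a)$ for the mean and variance of $f$ under $\mathbb P_h(\cdot\mid s,a)$.

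**Definition 3.1 (Linear MDP).** There are a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$ and unknown vector measures $\mu_h$ such that $\mathbb P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle$. The vectors $v_h(f)=\int f\,d\mu_h$ satisfy $\|v_h(f)\|_2\le\sqrt d\,\|f\|_\infty$. As in Hu et al. (2022), the rewards are known and linear in $\phi$.

**Learning Protocol.** In episode $k$ the learner chooses a policy $\pi^k$, receives $s_1^k$ and observes the trajectory $(s_h^k,a_h^k)_h$. Its performance is measured by
$$\operatorname{Regret}(K)=\sum_{k=1}^K(V_1^*-V_1^{\pi^k})(s_1^k).$$
The initial states have *rank at most $m$* if the conditional law of $s_1^k$ given the past always lies in a fixed $m$-dimensional space of signed measures. An adaptive choice among $m$ distributions is an example. The learner knows $m$ but not the space. The value $m=\infty$ imposes no restriction.

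## 4 Logarithmic Losses in Linear MDPs

### 4.1 Weighted Optimistic Learning

Nearly optimal algorithms regress next-stage values on features with weights $\sigma_{k,h}^{-2}$, where $\sigma^2_{k,h}$ bounds the transition variance. They add a bonus of order $\beta\|\phi\|_{\Lambda_{k,h}^{-1}}$, where $\Lambda_{k,h}$ is the weighted design matrix. Cauchy–Schwarz then bounds the regret by a multiple of
$$\beta\cdot\Big(\sum_{k,h}\sigma_{k,h}^2\Big)^{1/2}\cdot\Big(\sum_{k,h}\big\|\phi(s_h^k,a_h^k)/\sigma_{k,h}\big\|^2_{\Lambda_{k,h}^{-1}}\Big)^{1/2}.$$
The middle factor is $O(H\sqrt K)$. Each of the other two contains a logarithm.

### 4.2 Barriers to the Exact Rate

**The exploration radius.** The usual $\beta^2$ includes the growth of $\log\det\Lambda_{k,h}$, which can be $d\log K$. A more careful union bound does not affect this term. We remove it by changing the estimator.

**The elliptical potential.** The last sum can have order $dH\log K$. Our lower bound shows that this loss is real when the environment keeps presenting new states. However, an adversary influences stages $2,\dots,H$ only through the law of $s_2^k$, and these laws span at most $d$ dimensions. The potential lemma does not use this restriction.

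## 5 Optimal Exploration with Fading Regression

Let $C_M\ge64$, $X\ge3$ and $C_0$ be absolute constants, chosen in this order in the appendices. Put $K_0=\lceil C_0d^6H^5\log^{18}(2dH/\delta)\rceil$. If $K<K_0$, the algorithm uses $K_0$ in place of $K$. Its parameters are
$$\lambda=H^{-2},\qquad \alpha=\sqrt{\frac{d\Gamma}{HK}},\qquad M=C_Md^2H\ell^2,\qquad\beta=3b,$$
where $b^2=68d+8\log\big(4H(1+XH\Gamma)/\delta\big)$.

Define the *width* $\omega_{k,h}(s,a)=\|\phi(s,a)\|_{\Lambda_{k,h}^{-1}}$. When a function indexed by $(k,h)$ is used as a number, it is evaluated at $(s_h^k,a_h^k)$. We write $\phi_{k,h}=\phi(s_h^k,a_h^k)$.

**Algorithm 1 (LSVI-Fade).** Initialize $\Lambda_{1,h}=\lambda I$, $\overline Q_{0,h}=2(H-h+1)$ and $\underline Q_{0,h}=0$. Always set $\overline V_{k,h}=\max_a\overline Q_{k,h}(\cdot,a)$ and $\underline V_{k,h}=\max_a\underline Q_{k,h}(\cdot,a)$. For $k=1,\dots,K$:

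1. If $k=1$, or if $\sum_{i=k_0}^{k-1}z_{i,h}\ge1$ for some $h$, call $k$ a *planning episode* and set $k_0=k$. Then compute, for $h=H,\dots,1$,
$$\overline Q_{k,h}=\min\Big\{\overline Q_{k-1,h},\ \big[r_h+\widehat{\mathbb P}_{k,h}\overline V_{k,h+1}+2\beta\omega_{k,h}\big]_+\Big\},$$
$$\underline Q_{k,h}=\max\Big\{\underline Q_{k-1,h},\ \min\big\{r_h+\widehat{\mathbb P}_{k,h}\underline V_{k,h+1}-\beta\omega_{k,h},\,H\big\}\Big\}.$$
In other episodes keep the previous functions.
2. Run the policy $\pi^k$ that is greedy for $\overline Q_{k,h}$.
3. For each $h$, compute $\sigma_{k,h}^2$ by (4) and set
$$t_{k,h}=\frac{\omega_{k,h}}{\alpha\sigma_{k,h}^2},\qquad p_{k,h}=\max\{1,t_{k,h}\}^{-1/2},\qquad x_{k,h}=\frac{\sqrt{p_{k,h}}}{\sigma_{k,h}}\phi_{k,h},$$
$$z_{k,h}=\|x_{k,h}\|^2_{\Lambda_{k,h}^{-1}},\qquad \rho_{k,h}=1-\frac{p_{k,h}z_{k,h}}{32d},$$
$$\Lambda_{k+1,h}=\rho_{k,h}\big(\Lambda_{k,h}+x_{k,h}x_{k,h}^\top\big)+(1-\rho_{k,h})\lambda I.$$

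### 5.1 Faded Ridge Regression

At episode $k$ and stage $h$, sample $i<k$ has weight $w_i=p_{i,h}\sigma_{i,h}^{-2}\prod_{j=i}^{k-1}\rho_{j,h}$. Thus $\Lambda_{k,h}=\lambda I+\sum_{i<k}w_i\phi_{i,h}\phi_{i,h}^\top$. The estimates used in Step 1 are
$$\widehat v_{k,h}(f)=\Lambda_{k,h}^{-1}\sum_{i<k}w_i\phi_{i,h}f(s_{h+1}^i),\qquad\widehat{\mathbb P}_{k,h}f=\langle\phi,\widehat v_{k,h}(f)\rangle.\tag{2}$$
The factor $\rho$ fades old data, and $p$ damps a sample whose width is unusually large. Dropping indices, we have $z=pt\alpha\omega$. Hence
$$pz\le\alpha\omega,\qquad\text{and}\qquad\omega=\frac{z}{\alpha\sqrt t}\ \text{ when }t\ge1.\tag{3}$$

### 5.2 Variance Estimation

With $\overline V=\overline V_{k,h+1}$ and $\underline V=\underline V_{k,h+1}$, let
$$\sigma_{k,h}^2=H+12MH\beta\omega_{k,h}+\Big[\widehat{\mathbb P}_{k,h}\overline V^2-\big([\widehat{\mathbb P}_{k,h}\underline V]_{[0,H]}\big)^2\Big]_++4MH\big[\widehat{\mathbb P}_{k,h}(\overline V-\underline V)\big]_+.\tag{4}$$
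The third term estimates the variance of $V_{h+1}^*$. The fourth makes the noise of the correction term small enough to pay for a covering argument. By induction on $k$, we always have $\Lambda_{k,h}\succeq\lambda I$, $\omega_{k,h}\le H$ and $z_{k,h}\le\omega_{k,h}^2/\sigma_{k,h}^2\le1$.

## 6 Main Results

### 6.1 Statistical Complexity

**Theorem 6.1 (Regret Upper Bound).** For every linear MDP with initial states of rank at most $m\in\mathbb N\cup\{\infty\}$, with probability at least $1-\delta$, LSVI-Fade satisfies
$$\operatorname{Regret}(K)\le CH\sqrt{d\Big(d+\log\frac{H\Gamma}{\delta}\Big)\Gamma T}+CH^4d^4\log^{10}\frac{2dH}{\delta}.$$
The second term can be dropped when $K\ge K_0$.

*Proof Sketch.* Define
$$W_k=\sum_{i\le k}\sum_{h}\omega_{i,h},\qquad W_\star=\alpha H^2K=\frac{dH\Gamma}{\alpha}=\sqrt{d\Gamma H^3K}.$$
Let $\tau$ be the first $k\le K$ with $W_k>XW_\star$, or $K$ if there is none. Up to $\tau$, the total fading is bounded, so the confidence bounds hold and the regret is $O(\beta XW_\star)$. A checkpoint argument then gives $W_\tau\le CW_\star\log X$. For a large constant $X$, this forces $\tau=K$. Appendix C contains the full proof. ∎

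**Lower Bound.** The factor $\Gamma$ cannot be improved.

**Theorem 6.2 (Regret Lower Bound).** Let $d\ge6$, $H\ge2$ and $K\ge d^4H^2$. For every algorithm there are a linear MDP and a fixed sequence of initial states, taking at most $m$ values, such that with probability at least $1/7$,
$$\operatorname{Regret}(K)\ge C^{-1}Hd\sqrt{\Gamma T}.$$

The proof is in Appendix D. Together the two theorems give the following.

**Corollary 6.3.** Let $d\ge6$, $H\ge2$, $\delta<1/7$, $K\ge K_0$ and $d\ge\log(H\Gamma/\delta)$. The smallest regret that an algorithm can guarantee with probability $1-\delta$ is $\Theta(Hd\sqrt{\Gamma T})$, with absolute constants.

**Remark 6.4.** For $m=1$ this rate is $Hd\sqrt T$. For $m=\infty$ it has three regimes:

- $Hd\sqrt{T\log K}$ when $\log K\le d$;
- $Hd^{3/2}\sqrt T$ when $d\le\log K\le dH$;
- $d\sqrt{HT\log K}$ when $\log K\ge dH$.

Taking $\delta=1/K$ shows that the minimax *expected* regret is also $\Theta(Hd\sqrt{\Gamma T})$ whenever $K_0\le K\le e^d$.

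### 6.2 Space and Computational Complexities

Take $K\ge K_0$. By Lemma E.3 there are at most $J=O(dH\ell)$ planning episodes.

**Space Complexity.** The features of visited states and the parameters of all planning episodes occupy $O(d|\mathcal A|T+d^3H^2\ell)$ space.

**Computational Complexity.** Evaluating a value function costs $O(Jd^2|\mathcal A|)$, and a planning episode needs $O(T)$ evaluations. Between planning episodes the sums in (2) are updated recursively. The total time is $O(d^4H^2|\mathcal A|T\ell^2)$.

## 7 Mechanism Towards the Exact Rate

### 7.1 Self-normalized Bound without a Determinant

A sample adds order $pz$ to the expected squared estimation error, and fading removes a fraction of order $pz/d$ of that error. The two effects balance when the squared error has order $d$.

**Theorem 7.1 (Faded self-normalized bound).** Let $(\mathcal G_k)$ be a filtration. Let $x_k\in\mathbb R^d$ and $p_k\in(0,1]$ be $\mathcal G_k$-measurable, and let $\eta_k$ be $\mathcal G_{k+1}$-measurable. For fixed $\lambda>0$ and $v\in\mathbb R^d$, set $(\Lambda_1,S_1)=(\lambda I,-\lambda v)$ and
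$$(\Lambda_{k+1},S_{k+1})=\rho_k\big(\Lambda_k+x_kx_k^\top,\ S_k+\eta_kx_k\big)+(1-\rho_k)(\Lambda_1,S_1),$$
where $z_k=\|x_k\|_{\Lambda_k^{-1}}^2$ and $\rho_k=1-p_kz_k/(32d)$. Let $B,R>0$ satisfy
$$R^2\ge\lambda\|v\|_2^2+64d+8\log\frac{1+B}{\delta}.$$
Suppose that $z_k\le1$, $\mathbb E[\eta_k\mid\mathcal G_k]=0$, $\mathbb E[\eta_k^2\mid\mathcal G_k]\le p_k$ and $|\eta_k|\sqrt{z_k}\le1/R$. Then, with probability at least $1-\delta$, $\|S_k\|_{\Lambda_k^{-1}}\le R$ for every $k$ with $\sum_{i<k}(1-\rho_i)\le B$.

*Proof.* See Appendix A. ∎

### 7.2 Checkpoints under Low Rank

Let $U_k$ be the set of entry states whose optimistic value is still inaccurate at episode $k$. These sets decrease and are rarely visited. The next lemma shows that they remain rarely visited if they are refreshed at only a few checkpoints.

**Lemma 7.2 (Few Checkpoints Suffice).** Let $\tau\le K$ and $0<\epsilon\le1/4$. Let the probability measures $\nu_1,\dots,\nu_\tau$ span at most $m$ dimensions, and let $U_1\supseteq\dots\supseteq U_\tau$ satisfy $\sum_k\nu_k(U_k)\le\epsilon K$. Then $[\tau]$ can be cut into $N\le2m\log_2(1/\epsilon)$ intervals such that
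$$\sum_{k\le\tau}\nu_k(U_{c(k)})\le8\epsilon K\log_2(1/\epsilon)+N,$$
where $c(k)$ is the left end of the interval containing $k$.

*Proof.* See Appendix C.2. ∎

Our bonus is twice the confidence radius. An accurate optimistic value at a checkpoint therefore certifies small expected widths under every later policy. This limits the growth of the determinant within each interval.

### 7.3 Building the Confidence Bounds

Put $\chi_{k,h}=H+\mathbb V_hV^*_{h+1}(s_h^k,a_h^k)$ and $\Delta_{k,h}=\mathbb P_h(\overline V_{k,h+1}-\underline V_{k,h+1})(s_h^k,a_h^k)$.

**Lemma 7.3.** Let $K\ge K_0$. On an event $\mathcal E_1$ of probability at least $1-\delta/2$, the following hold for all $k\le\tau$ and $h\in[H]$.

(a) For $V\in\{\overline V_{k,h+1},\underline V_{k,h+1}\}$, everywhere on $\mathcal S\times\mathcal A$,
$$|(\widehat{\mathbb P}_{k,h}-\mathbb P_h)V|\le\beta\omega_{k,h},\qquad|(\widehat{\mathbb P}_{k,h}-\mathbb P_h)V^2|\le MH\beta\omega_{k,h}.$$

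(b) $\underline Q_{k,h}\le Q_h^*\le\overline Q_{k,h}$.

(c) $4MH\Delta_{k,h}\le\sigma_{k,h}^2-\chi_{k,h}\le7MH\Delta_{k,h}+23MH\beta\omega_{k,h}$.

*Proof.* See Appendix B.1. ∎

## 8 Conclusion

We have determined the minimax regret of linear MDPs up to a constant factor, for every rank of the initial distributions, and attained it in polynomial time. The characterization requires $K\ge K_0$ and $d\ge\log(H\Gamma/\delta)$. We do not settle the exact rate outside this range, and we do not claim that the additive term is optimal.

# Appendices

Until $X$ is fixed in Appendix C.4, the constants $C$ do not depend on $X$. Appendices B, C and E assume $K\ge K_0$, except in the last paragraph of C.4. Given $X$, we choose $C_0$ so that $K\ge K_0$ implies
$$M\beta XW_\star\iota^6\le K.\tag{5}$$
This is possible because (5) is equivalent to $K\ge M^2\beta^2X^2d\Gamma H^3\iota^{12}$, whose right side is $O(d^6H^5\iota^{18})$ for fixed $X$. In particular, $d,H,\beta,M\le\sqrt K$, $K\ge H\iota^{12}$ and $W_\star\ge H^2\iota$.

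## A Faded Self-Normalized Bound

*Proof of Theorem 7.1.* We start from the one-step expansion of Dani et al. (2008) and keep its negative term. Let $\Phi_k=\|S_k\|^2_{\Lambda_k^{-1}}$ and $y=x_k^\top\Lambda_k^{-1}S_k$, and drop the index $k$ from $\eta,z,p,\rho$. The map $(\Lambda,S)\mapsto S^\top\Lambda^{-1}S$ is jointly convex. With the Sherman–Morrison formula this gives
$$\Phi_{k+1}-\Phi_1\le\rho\Big(\Phi_k-\Phi_1+\frac{2\eta y+\eta^2z-y^2}{1+z}\Big).$$
Set $Y_k=e^{(\Phi_k-\Phi_1)/8}$, $\kappa=\rho/(8(1+z))\le1/8$ and $Z=\kappa(2\eta y+\eta^2z)$. Then $Y_{k+1}\le Y_k^\rho e^{Z-\kappa y^2}$.

Suppose $\Phi_k\le R^2$. Then $|\eta y|\le|\eta|\sqrt{z\Phi_k}\le1$ and $\eta^2z\le1$, so $|Z|\le1$ and $e^Z\le1+Z+Z^2$. Therefore
$$\mathbb E[e^Z\mid\mathcal G_k]\le1+\kappa pz+8\kappa^2y^2+2\kappa^2pz\le e^{\kappa y^2+pz/4}.$$
Since $pz/4=8d(1-\rho)$, the weighted AM–GM inequality yields
$$\mathbb E[Y_{k+1}\mid\mathcal G_k]\le Y_k^\rho(e^{8d})^{1-\rho}\le Y_k+(1-\rho)e^{8d}.$$

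Let $\zeta$ be the first $k$ at which $\Phi_k>R^2$ or $\sum_{i\le k}(1-\rho_i)>B$. It is a stopping time, and $\mathbb EY_{\zeta\wedge n}\le1+Be^{8d}$ for all $n$. If the conclusion fails, its first failure occurs at $\zeta$, and $Y_\zeta\ge e^{8d}(1+B)/\delta$. Markov's inequality and $n\to\infty$ finish the proof. ∎

## B High Probability Events

### B.1 Proof of Lemma 7.3

Define the seminorm $\operatorname{Err}_{k,h}(f)=\|\widehat v_{k,h}(f)-v_h(f)\|_{\Lambda_{k,h}}$. By Cauchy–Schwarz, $|(\widehat{\mathbb P}_{k,h}-\mathbb P_h)f|\le\operatorname{Err}_{k,h}(f)\,\omega_{k,h}$. The weights in (2) are at most $1$, so
$$\|\widehat v_{k,h}(f)\|_{\Lambda_{k,h}}^2\le K\|f\|_\infty^2,\qquad \|v_h(f)\|^2_{\Lambda_{k,h}}\le(d+K)\|f\|_\infty^2.$$
Hence
$$\operatorname{Err}_{k,h}(f)\le3\sqrt K\|f\|_\infty.\tag{6}$$

**Fixed targets.** Let $\mathcal N_{h+1}$ be the net of Lemma E.4. For each $h$ we use the following targets, radii and failure probabilities.

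- The target $f=V^*_{h+1}$ has $R=b$ and failure probability $\delta/(4H)$.
- For $V'\in\mathcal N_{h+1}$, the targets $f=\sqrt M(V'-V^*_{h+1})$ and $f=V'^2/(2H^{3/2})$ each have $R=\sqrt Mb$ and failure probability $\delta/(8H|\mathcal N_{h+1}|)$.

Apply Theorem 7.1 with $v=v_h(f)$, $B=XH\Gamma$, $\mathcal G_i$ the history up to $(s_h^i,a_h^i)$, and
$$\eta_i=\frac{\sqrt{p_{i,h}}}{\sigma_{i,h}}\big(f(s^i_{h+1})-\mathbb P_hf(s_h^i,a_h^i)\big)\,\mathbf 1\{\mathbb V_hf(s_h^i,a_h^i)\le\sigma_{i,h}^2\}.$$
The moment conditions are immediate. Every target has $\|f\|_\infty\le2H\sqrt M$, so by (4),
$$|\eta_i|\sqrt{z_{i,h}}\le4H\sqrt M\,\omega_{i,h}/\sigma_{i,h}^2\le1/R.$$
We have $\lambda\|v\|^2\le d$ for the first target and $\lambda\|v\|^2\le4Md$ for the others. Since $\log(2|\mathcal N_{h+1}|)\le(M-1)d$, the condition on $R$ holds in all cases.

For $k\le\tau$, (3) gives $\sum_{i<k}(1-\rho_{i,h})\le\alpha W_{k-1}/d\le B$. If all indicators before $k$ equal $1$, then $S_k=\Lambda_{k,h}(\widehat v_{k,h}(f)-v_h(f))$. Thus, on an event $\mathcal E_1$ of probability at least $1-\delta/2$, every listed target satisfies, for all $k\le\tau$,
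$$\mathbb V_hf(s_h^i,a_h^i)\le\sigma^2_{i,h}\text{ for all }i<k\quad\Longrightarrow\quad\operatorname{Err}_{k,h}(f)\le R.\tag{7}$$

**Induction.** On $\mathcal E_1$ we proceed upward in $k$ and, for each $k$, downward in $h$. Take $V$ as in (a), and $V'\in\mathcal N_{h+1}$ with $\|V-V'\|_\infty\le1/K$.

By (b) at $(k,h+1)$ and the monotone updates, both $V$ and $V_{h+1}^*$ lie between $\underline V_{i,h+1}$ and $\overline V_{i,h+1}$ for every $i<k$. Using (c) at $(i,h)$,
$$M\,\mathbb V_h(V'-V^*_{h+1})(s_h^i,a_h^i)\le4MH\Delta_{i,h}+2M/K^2\le\sigma_{i,h}^2.$$
Part (c) also bounds the variance of $V^*_{h+1}$ by $\sigma_{i,h}^2$. The target $V'^2/(2H^{3/2})$ takes values in $[0,2\sqrt H]$, so its variance is at most $H\le\sigma_{i,h}^2$. Now (6) and (7) give
$$\operatorname{Err}_{k,h}(V)\le2b+\frac3{\sqrt K}\le\beta,\qquad\operatorname{Err}_{k,h}(V^2)\le2H^{3/2}\sqrt Mb+\frac{12H}{\sqrt K}\le MH\beta.$$
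This proves (a). Part (b) follows from (a) and Step 1 of the algorithm.

For (c), use the notation of (4) and let $y=\mathbb P_h\overline V^2-(\mathbb P_h\underline V)^2$. We have $0\le\underline V\le V_{h+1}^*\le\overline V\le2H$ and $V_{h+1}^*\le H$. Hence
$$0\le y-\mathbb V_hV^*_{h+1}\le3H\Delta_{k,h}.$$
By (a), the third term of (4) is within $3MH\beta\omega_{k,h}$ of $y$. The fourth is within $8MH\beta\omega_{k,h}$ of $4MH\Delta_{k,h}$. Adding the first two terms proves (c). ∎

### B.2 Sums along Trajectories

Define the unfaded matrices and widths
$$\Sigma_{k,h}=\lambda I+\sum_{i<k}x_{i,h}x_{i,h}^\top,\qquad\widetilde\omega_{k,h}(s,a)=\|\phi(s,a)\|_{\Sigma_{k,h}^{-1}}.$$
For $j\in\{1,2\}$, let $\mathbb E_k^j$ denote expectation given the history just before $s_j^k$ is drawn. Consider the following sequences indexed by $k$.

- With respect to $\mathbb E_k^j$: $\sum_{h\ge j}\omega_{k,h}\in[0,H^2]$.
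- With respect to $\mathbb E_k^1$: $\sum_h\chi_{k,h}\in[0,2H^3]$, $\sum_h[\Delta_{k,h}]_+\in[0,2H^2]$, and the regret of episode $k$, which lies in $[0,H]$.
- With respect to $\mathbb E_k^j$: for each $c\in[K]$ and each $u\in\{1,2,4,\dots\}$ with $u\le\ell^2$, the sequence starting at $k=c$ given by
$$Z_k^{j,c,u}=\sum_{h\ge j}\min\Big\{\chi_{k,h},\frac{\widetilde\omega_{c,h}(s_h^k,a_h^k)}{A_u\alpha}\Big\}\in[0,2H^3],\qquad A_u=16Xu^4.$$

There are at most $K^2$ sequences. By Lemma E.1, there is an event $\mathcal E_2$ of probability at least $1-\delta/2$ on which the following holds for all of them. Each partial sum and the corresponding sum of conditional means are within a factor $2$ of each other, up to an additive $C\iota$ times the stated range.

## C Regret Upper Bound

We work on $\mathcal E_1\cap\mathcal E_2$. Sums over $k$ run up to $\tau$. Note that $W_\tau\le XW_\star+H^2\le2XW_\star$.

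### C.1 Suboptimality Gaps and Estimated Variances

**Lemma C.1.** Let $k\le\tau$, $j\in[H]$ and $s\in\mathcal S$. With expectations over trajectories started from $s_j=s$,
$$\max\big\{(\overline V_{k,j}-V_j^{\pi^k})(s),\ (\overline V_{k,j}-\underline V_{k,j})(s)\big\}\le9\beta\,\mathbb E_{\pi^k}\sum_{h\ge j}\omega_{k,h}(s_h,a_h).\tag{8}$$
Moreover, for every policy $\pi$,
$$\mathbb E_\pi\sum_{h\ge j}\min\{1,\beta\widetilde\omega_{k,h}(s_h,a_h)\}\le(\overline V_{k,j}-V_j^\pi)(s).\tag{9}$$

*Proof.* Let $k_0\le k$ be the latest planning episode. Lemma E.3(i) and the planning rule give $\omega_{k_0,h}\le\sqrt e\,\omega_{k,h}$ everywhere. By Lemma 7.3(a),
$$\overline Q_{k,h}\le r_h+\mathbb P_h\overline V_{k,h+1}+5\beta\omega_{k,h},\qquad\underline Q_{k,h}\ge r_h+\mathbb P_h\underline V_{k,h+1}-4\beta\omega_{k,h}.$$
Unrolling these inequalities along $\pi^k$ proves (8).

Next, $\overline Q_{k,h}$ is the minimum of $2(H-h+1)$ and one term for each planning episode $i\le k$. The constant is at least $r_h+\mathbb P_h\overline V_{k,h+1}+1$. The term for $i$ is at least $r_h+\mathbb P_h\overline V_{i,h+1}+\beta\omega_{i,h}$. Since $\overline V_{i,h+1}\ge\overline V_{k,h+1}$ and $\Lambda_{i,h}\preceq\Sigma_{k,h}$,
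$$\overline Q_{k,h}\ge r_h+\mathbb P_h\overline V_{k,h+1}+\min\{1,\beta\widetilde\omega_{k,h}\}.$$
Unrolling along $\pi$ proves (9). ∎

**Lemma C.2.** There is a deterministic $\bar R=C\beta XW_\star$ such that, for $j\in\{1,2\}$,
$$\sum_k\mathbb E_k^j(\overline V_{k,j}-V_j^{\pi^k})(s_j^k)\le\bar R,\qquad\operatorname{Regret}(\tau)\le\bar R.\tag{10}$$
Furthermore,
$$\sum_{k,h}(\sigma_{k,h}^2-\chi_{k,h})\le CH^2K/\iota^6,\qquad\sum_{k,h}\sigma_{k,h}^2\le CH^2K.\tag{11}$$

*Proof.* On $\mathcal E_2$,
$$\sum_k\mathbb E_k^j\sum_{h\ge j}\omega_{k,h}\le2W_\tau+CH^2\iota\le CXW_\star.$$
Together with (8), this gives the first bound in (10). The second follows from optimism and $\mathcal E_2$.

Applying (8) at every stage gives $\mathbb E^1_k\sum_h\Delta_{k,h}\le9H\beta\,\mathbb E_k^1\sum_h\omega_{k,h}$. Hence $\sum_{k,h}\Delta_{k,h}\le CH\beta XW_\star$ on $\mathcal E_2$. By Lemma 7.3(c) and (5), the first sum in (11) is at most $CMH^2\beta XW_\star\le CH^2K/\iota^6$. Finally, Lemma E.2 and $\mathcal E_2$ give $\sum_{k,h}\chi_{k,h}\le6H^2K+CH^3\iota\le CH^2K$. ∎

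### C.2 Proof of Lemma 7.2

Let $\theta=4\epsilon K/m$ and $U_{\tau+1}=\emptyset$. Starting from $c_1=1$, close the interval $I_i=[c_i,c_{i+1})$ as soon as $\sum_{k\in I_i}\nu_k(U_{c_i})\ge\theta$. This produces $n$ closed intervals and at most one unfinished interval. Each contributes at most $\theta+1$ to $\sum_k\nu_k(U_{c(k)})$. It therefore suffices to show that $n\le m\log_2(1/\epsilon)$, and we may assume $n>2m$.

Put $\bar\nu_i=\sum_{k\in I_i}\nu_k$ and $E_l=U_{c_l}\setminus U_{c_{l+1}}$. The $n\times n$ matrix $F_{il}=\bar\nu_i(E_l)$ has rank at most $m$. Let $L$ be the lower triangular matrix that agrees with $F$ below the diagonal and has $L_{ii}=\bar\nu_i(U_{c_i})\ge\theta$.

The sets $E_1,\dots,E_{i-1},U_{c_i}$ are disjoint, so $\sum_{i,l}|L_{il}|\le K$. The sets $E_l$ with $l>i$ are disjoint subsets of $U_{c_{i+1}}$, so
$$\sum_{i,l}|L_{il}-F_{il}|\le2\sum_i\bar\nu_i(U_{c_{i+1}})\le2\sum_k\nu_k(U_k)\le2\epsilon K.$$

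The nuclear norm of a matrix is at most the sum of its absolute entries. Thus the $m$ largest singular values of $L$ sum to at most $K$. By the Eckart–Young–Mirsky theorem, the remaining ones sum to at most the nuclear norm of $L-F$, hence to at most $2\epsilon K$. Applying AM–GM to each group,
$$\theta^n\le\det L\le\Big(\frac Km\Big)^m\Big(\frac{2\epsilon K}{n-m}\Big)^{n-m}\le\Big(\frac Km\Big)^m\Big(\frac\theta2\Big)^{n-m}.$$
So $2^{n-m}\le(4\epsilon)^{-m}$, which gives $n\le m\log_2(1/\epsilon)$. ∎

### C.3 Summation of Widths

**Lemma C.3.** Let $j\in\{1,2\}$ and $\mathcal L\subseteq\{j,\dots,H\}$. Suppose that the conditional laws $\nu_k$ of $s_j^k$ span at most $m'$ dimensions, and that $|\mathcal L|\min\{m',\ell\}\le H\Gamma$. Then
$$W_{\mathcal L}:=\sum_k\sum_{h\in\mathcal L}\omega_{k,h}\le CW_\star\log X.$$

*Proof.* We split the pairs $(k,h)\in[\tau]\times\mathcal L$ according to $t_{k,h}$. By (11), those with $t_{k,h}<1$ contribute at most $\alpha\sum\sigma_{k,h}^2\le CW_\star$.

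If $m'\ge\ell$, then (3) and Lemma E.3(ii) bound the remaining contribution by $7d\ell|\mathcal L|/\alpha\le7W_\star$. Assume from now on that $m'<\ell$. The same two facts show that pairs with $t_{k,h}\ge\ell^2$ contribute at most $7dH/\alpha\le7W_\star$.

Every other pair belongs to a class $u\le t_{k,h}<2u$, where $1\le u\le\ell^2$ is a power of two. Fix $u$, and let $\epsilon=1/(4u^2)$ and $A=A_u=X/\epsilon^2$.

**Choosing checkpoints.** Let
$$U_k=\big\{s:(\overline V_{k,j}-V_j^*)(s)>\bar R/(\epsilon K)\big\}.$$
These sets decrease in $k$. By (10) and Markov's inequality, $\sum_k\nu_k(U_k)\le\epsilon K$. Lemma 7.2 gives $N\le4m'\log_2(2u)$ intervals with left ends $c(k)$. Call a pair in the class *bad* if
$$\widetilde\omega_{c(k),h}(s_h^k,a_h^k)>A\alpha\sigma_{k,h}^2,$$
and *good* otherwise.

**Bounding the bad pairs.** Since $\chi_{k,h}\le\sigma_{k,h}^2$, we have $\sum_{\rm bad}\chi_{k,h}\le\sum_kZ_k^{j,c(k),u}$. By (5),
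$$A\alpha\beta\chi_{k,h}\le32X\ell^8\beta W_\star/K\le1.$$
So each summand of $Z_k^{j,c,u}$ is at most $\min\{1,\beta\widetilde\omega_{c,h}(s_h^k,a_h^k)\}/(A\alpha\beta)$.

Fix $c\le k$ and condition on $s_j^k$. If $s_j^k\in U_c$, use Lemma E.2. Otherwise use (9) at episode $c$ with the policy $\pi^k$. This gives
$$\mathbb E_k^jZ_k^{j,c,u}\le3H^2\nu_k(U_c)+\frac{1}{A\alpha\beta}\Big(\frac{\bar R}{\epsilon K}+\mathbb E_k^j(V_j^*-V_j^{\pi^k})(s_j^k)\Big).$$
The event $\mathcal E_2$ covers all starting points and all partial sums. We may therefore apply it on each of the $N$ intervals, although they were chosen in hindsight. With Lemma 7.2 and (10),
$$\sum_{\rm bad}\chi_{k,h}\le C\epsilon H^2K\log\frac1\epsilon+\frac{4\bar R}{\epsilon A\alpha\beta}+CNH^3\iota.$$
The middle term is at most $C\epsilon H^2K$ by the definitions of $\bar R$ and $A$. So is the last, because $N\le C\ell^2$, $\epsilon\ge1/(4\iota^4)$ and $K\ge H\iota^{12}$. By (11), replacing $\chi$ with $\sigma^2$ adds at most $C\epsilon H^2K$. Therefore
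$$\sum_{\rm bad}\omega_{k,h}\le2u\alpha\sum_{\rm bad}\sigma_{k,h}^2\le CW_\star\frac{\log(2u)}{u}.\tag{12}$$

**Bounding the good pairs.** Let $\widetilde z_{k,h}=\|x_{k,h}\|^2_{\Sigma_{k,h}^{-1}}$. Fix a stage $h$ and an interval with left end $c$, and let $I$ be its set of good episodes. For $k\in I$,
$$\Sigma_{k,h}\succeq\Sigma_{c,h}+\sum_{i\in I,\,i<k}x_{i,h}x_{i,h}^\top,\qquad \|x_{k,h}\|^2_{\Sigma_{c,h}^{-1}}\le A^2\alpha^2\sigma_{k,h}^2.$$
Telescoping determinants and applying AM–GM to the eigenvalues,
$$\sum_{k\in I}\log(1+\widetilde z_{k,h})\le\log\frac{\det(\Sigma_{c,h}+\sum_{k\in I}x_{k,h}x_{k,h}^\top)}{\det\Sigma_{c,h}}\le d\log\Big(1+\frac{A^2\alpha^2}{d}\sum_{k\in I}\sigma_{k,h}^2\Big).$$

There are at most $n_u=4H\Gamma\log_2(2u)$ choices of stage and interval. Also $\alpha^2\sum_{k,h}\sigma_{k,h}^2\le CdH\Gamma$ by (11). Jensen's inequality and the monotonicity of $n\mapsto n\log(1+y/n)$ now give
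$$\sum_{\rm good}\log(1+\widetilde z_{k,h})\le n_ud\log(1+CA^2)\le CdH\Gamma\log^2(2u)\log X.$$
By (3) and Lemma E.3(iii),
$$\sum_{\rm good}\omega_{k,h}\le\frac1{\alpha\sqrt u}\sum_{\rm good}z_{k,h}\le\frac{CW_\star\log^2(2u)\log X+W_{\mathcal L}/8}{\sqrt u}.\tag{13}$$

**Putting together.** Sum (12) and (13) over the powers of two $u$. All the series converge, and $\sum_uu^{-1/2}<4$. Hence $W_{\mathcal L}\le CW_\star\log X+W_{\mathcal L}/2$. ∎

### C.4 Proof of Theorem 6.1

Apply Lemma C.3 to $\mathcal L=\{1\}$ with $(j,m')=(1,m)$. Apply it to $\mathcal L=\{2,\dots,H\}$ with $(j,m')=(1,m)$ if $m\le d$, and with $(j,m')=(2,d)$ otherwise. The last choice is valid because $\mathbb P_1(\cdot\mid s_1^k,a_1^k)$ lies in the span of the $d$ coordinates of $\mu_1$. In each case the condition on $|\mathcal L|$ follows from (1).

We obtain $W_\tau\le C_\star W_\star\log X$, where $C_\star$ does not depend on $X$. Fix $X\ge3$ with $C_\star\log X\le X$. Then $W_\tau\le XW_\star$, so $\tau=K$. By (10), $\operatorname{Regret}(K)\le C\beta W_\star$. Since $\beta^2\le C(d+\log(H\Gamma/\delta))$, this proves the theorem for $K\ge K_0$.

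If $K<K_0$, extend the interaction to $K_0$ episodes by repeating the last initial distribution. Regret is nondecreasing in the number of episodes, so
$$\operatorname{Regret}(K)\le\operatorname{Regret}(K_0)\le CH^4d^4\log^{10}(2dH/\delta).\qquad∎$$

## D Lower Bound

We prove Theorem 6.2. Let $D=\lfloor d/4\rfloor$, and note that $\ell\ge8$. The instance has $G$ active stages and $n$ phases. Choose whichever of
$$(G,n)=\big(1,\ \min\{m,\lfloor\ell/8\rfloor\}\big),\qquad(G,n)=\big(\lfloor H/2\rfloor,\ \min\{m,D,\lfloor\ell/8\rfloor\}\big)$$
has the larger product. Then $Gn\ge H\Gamma/C$. Set $N=\lfloor K/n\rfloor$, $q=1/(4G)$ and $\gamma=\frac16\sqrt{q/N}$.

**Hard MDP Instance.** An instance is indexed by sign vectors $\xi_{h,j}\in\{\pm1\}^D$ for $h\in[G]$ and $j\in[n]$. Define
$$\vartheta_h=\sum_{i\le n}4^{1-i}\xi_{h,i},\qquad y_{h,j}=\sum_{i<j}4^{1-i}\xi_{h,i}.$$
There are two absorbing states, $\oplus$ and $\ominus$. The other states are the pairs $(j,y)$, where $y$ is any possible partial sum with $j-1$ terms. The action set is $\{\pm1\}^D$. The reward is $1$ at $\oplus$ and $0$ elsewhere.

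At a stage $h\le G$, action $a$ in state $(j,y)$ leads to $\oplus$ with probability $q+\psi$ and to $\ominus$ with probability $q-\psi$, where
$$\psi=\gamma4^{j-1}\langle a,\vartheta_h-y\rangle.$$
The remaining mass $1-2q$ goes to $(j,y_{h+1,j})$ if $h<G$, and to $\ominus$ if $h=G$. At stages $h>G$, every pair leads to $\ominus$.

These are valid probabilities. Indeed, $4^n\sqrt n\le e^{2n}\le K^{1/4}$ and $D\sqrt G\le K^{1/4}$. Thus $4^nD\le\sqrt{K/(nG)}\le3\sqrt{qN}$, and $|\psi|\le\gamma4^nD\le q/2$.

Phase $j$ consists of $N$ episodes started at $(j,y_{1,j})$. Leftover episodes reuse the last initial state. There are $n\le m$ initial states in total.

**Linear Parametrization.** Give $((j,y),a)$ the feature
$$\big(e_j,\ 4^{j-1}a,\ 4^{j-1}\langle a,y\rangle,\ 0,\ 0\big),$$
where $e_j\in\mathbb R^n$ is a unit vector. Give $\oplus$ and $\ominus$ the last two unit vectors. If $G=1$, the phase need not be passed on, and we replace $e_j$ by the scalar $1$. Rewards and transitions are linear in these features. The features do not depend on $\xi$, and their dimension is at most $2D+3\le d$.

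**Norm Assumption.** Restrict to the span of the features. By John's theorem, after a linear change of coordinates their symmetric convex hull lies in the unit ball and contains the ball of radius $d^{-1/2}$. Every linear functional bounded by $1$ on the features then has norm at most $\sqrt d$. After padding with zeros, Definition 3.1 holds.

**Lower Bound.** Consider an episode $k$ of phase $j$ and a stage $h\le G$. Under any policy the process reaches $(j,y_{h,j})$ with probability $(1-2q)^{h-1}\ge1/2$. Moving from there to $\oplus$ earns $H-h\ge H/2$. Each coordinate of $4^{j-1}(\vartheta_h-y_{h,j})$ has the sign of the corresponding coordinate of $\xi_{h,j}$, and magnitude at least $2/3$.

Call $(k,h,i)$ a *mistake* if coordinate $i$ of $\pi_h^k(j,y_{h,j})$ differs from coordinate $i$ of $\xi_{h,j}$. By the preceding facts, each mistake adds at least $H\gamma/3$ to the regret.

Draw all signs uniformly, and compare two instances that differ only in coordinate $i$ of $\xi_{h,j}$. They have the same reachable states during phases $1,\dots,j$. In phase $j'\le j$, only the transition at stage $h$ differs, and $\psi$ changes by $2\gamma4^{j'-j}$. Bound each Kullback–Leibler divergence by the chi-square divergence and use the chain rule. The divergence between the histories through phase $j$ is then at most
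$$\sum_{j'\le j}N\cdot\frac{2(2\gamma4^{j'-j})^2}{q/2}\le\frac{256N\gamma^2}{15q}\le\frac12.$$
By Pinsker's inequality their total variation distance is at most $1/2$. So each triple is a mistake with probability at least $1/4$.

The fraction of mistakes among the $nNGD$ triples lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. The same holds for some fixed $\xi$. On that event,
$$\operatorname{Regret}(K)\ge\frac{H\gamma}{24}nNGD=\frac{HDn\sqrt{GN}}{288}\ge C^{-1}Hd\sqrt{GnK}.$$
Since $Gn\ge H\Gamma/C$, the theorem follows. ∎

## E Auxiliary Lemmas

### E.1 Concentration and Total Variance

**Lemma E.1.** Let $Y_k\in[0,B]$ be $\mathcal G_{k+1}$-measurable, and let $\bar Y_k=\mathbb E[Y_k\mid\mathcal G_k]$. With probability at least $1-2\delta$, for all $n$,
$$\sum_{k\le n}Y_k\le2\sum_{k\le n}\bar Y_k+B\log\frac1\delta,\qquad\sum_{k\le n}\bar Y_k\le2\sum_{k\le n}Y_k+2B\log\frac1\delta.$$

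*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\exp(\sum(Y_k-2\bar Y_k)/B)$ and $\exp(\sum(\bar Y_k/2-Y_k)/B)$ are supermartingales. Apply Ville's inequality to each. ∎

**Lemma E.2.** For every policy $\pi$, stage $j$ and starting state $s_j$,
$$\mathbb E_\pi\sum_{h\ge j}\big(H+\mathbb V_hV^*_{h+1}(s_h,a_h)\big)\le3H^2.$$

*Proof.* Write $y_h=\mathbb P_hV_{h+1}^*(s_h,a_h)$, so that $0\le y_h\le V_h^*(s_h)\le H$. Shifting the index and then telescoping,
$$\mathbb E_\pi\sum_{h\ge j}\mathbb V_hV^*_{h+1}\le\mathbb E_\pi\sum_{h\ge j}\big(V_h^*(s_h)^2-y_h^2\big)\le2H\,\mathbb E_\pi\sum_{h\ge j}\big(V_h^*(s_h)-y_h\big)=2HV_j^*(s_j).\qquad∎$$

### E.2 Elliptical Potentials

**Lemma E.3.** Fix $h$, suppress it in the notation, and let $\widetilde z_k=\|x_k\|^2_{\Sigma_k^{-1}}$. The following hold deterministically.

(i) $\Lambda_k\preceq\Sigma_k$ and $\Lambda_{k+1}\preceq(1+z_k)\Lambda_k$.

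(ii) $\sum_{k\le K}z_k\le7d\ell$. Consequently there are at most $J=\lceil8dH\ell\rceil$ planning episodes.

(iii) For every $n\le K$ and $I\subseteq[n]$,
$$\sum_{k\in I}z_k\le2\sum_{k\in I}\log(1+\widetilde z_k)+\frac\alpha8\sum_{k\le n}\omega_k.$$

*Proof.* Since $\Lambda_k\succeq\lambda I$,
$$\rho_k(\Lambda_k+x_kx_k^\top)\preceq\Lambda_{k+1}\preceq\Lambda_k+x_kx_k^\top.$$
The right inequality gives (i). The left one, together with $d\log(1/\rho_k)\le p_kz_k/16$ and $\Lambda_{n+1}\preceq\Sigma_{n+1}$, gives
$$\sum_{k\le n}\log(1+z_k)\le\sum_{k\le n}\log(1+\widetilde z_k)+\frac1{16}\sum_{k\le n}p_kz_k.\tag{14}$$

The first sum on the right equals $\log\det(\Sigma_{n+1}/\lambda)\le d\log(1+KH)\le3d\ell$. Using $\log(1+z)\ge z/2$ on $[0,1]$ proves the bound in (ii). Each planning episode after the first uses up at least one unit of $\sum_{k,h}z_{k,h}$, which gives the bound on $J$.

By (i), $z_k\ge\widetilde z_k$ for every $k$. We may therefore delete the indices outside $I$ from the two logarithmic sums in (14). Then (3) gives (iii). ∎

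### E.3 Covering Net

**Lemma E.4.** For a large enough absolute constant $C_M$, there are deterministic sets $\mathcal N_h$ of functions $\mathcal S\to[0,2H]$ with $\log(2|\mathcal N_h|)\le(M-1)d$, such that every $\overline V_{k,h}$ and $\underline V_{k,h}$ is within $1/K$ of $\mathcal N_h$ in supremum norm.

*Proof.* We follow the covering argument of Jin et al. (2020) and He et al. (2023). Take $\mathcal N_{H+1}=\{0\}$. For $h\le H$, each value function is obtained by maxima, minima and fixed truncations from at most $J$ functions of the form
$$r_h+\langle\phi,v_i\rangle\pm\sqrt{\phi^\top A_i\phi}.$$
Here $\|v_i\|_2\le2H^2\sqrt K$ by the bound preceding (6), and $0\preceq A_i\preceq4\beta^2H^2I$. Changing the parameters changes the value function by at most
$$\max_i\big(\|v_i-v_i'\|_2+\|A_i-A_i'\|_F^{1/2}\big).$$
A subset of a ball of radius $R$ in $\mathbb R^n$ has an $\varepsilon$-net of size at most $(1+2R/\varepsilon)^n$. Since $d,H,\beta\le K$, we obtain
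$$\log(2|\mathcal N_h|)\le CJd^2\ell\le Cd^3H\ell^2,$$
with $C$ independent of $C_M$ and $X$. This is at most $(M-1)d$ when $C_M$ is large enough. ∎
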